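# The order of moments needed for safe approximation of joint chance constraints with additive Gaussian noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many moments of a Gaussian noise a moment-based safe approximation must use in order to overestimate the risk of a joint linear chance constraint by at most a factor of two. If only the joint moments of the $n$-dimensional noise are used, and the risk $\alpha$ lies between $e^{-n}$ and $1/4$, the necessary and sufficient order is $\Theta(n^{3/2}\sqrt{\log(1/\alpha)})$, whatever the number of constraints. Suppose that the approximation also uses the independence of blocks of $d$ coordinates. At risk $0.01$ the order is then $d\sqrt n$, up to a factor $O(\log^3 n)$. With at most $m$ constraints and $m$ blocks, and $d\le\log m/\log\log m$, it is $d\log m$, up to a factor $O((\log\log m)^3)$. The lower bounds come from Gaussian weights placed on lattices. We apply the results to the open-loop control of linear Gaussian-Markov models.

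## I. Introduction

This paper concerns the problem
$$\min_x\ J(x)\quad\text{subject to}\quad \mathbb P\big(A\xi\le b(x)\big)\ge\beta, \tag{1}$$
where $\xi$ has the standard Gaussian law $\gamma$ on $\mathbb R^n$. Every joint linear chance constraint on a Gaussian vector with fixed covariance and decision-dependent mean has this form. A decision $x$ determines the polyhedron $K(x)=\{\xi:A\xi\le b(x)\}$, and its *risk* is $\gamma(K(x)^c)$.

Such problems are treated by sampling [2] or by analytical safe approximations, which usually rest on Boole's inequality or on Chebyshev-Markov inequalities [3], [4]. Li, Kolmanovsky and Girard [1] used a further fact: in suitable coordinates the noise has independent components. Their approximation was less conservative than Boole's on two control examples. This raises two questions. How much must an approximation know about the noise before its conservatism disappears? And how much is independence worth? We answer both for approximations based on moments.

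Let $d$ divide $n$ and put $N=n/d$. Let $\mathcal A(d,D)$ be the set of laws on $\mathbb R^n$ made of $N$ independent blocks of dimension $d$, each having the moments of a standard Gaussian vector up to total degree $D$. The case $d=n$ assumes no independence, and $d=1$ assumes the independence used in [1]. The constraint
$$\sup_{\nu\in\mathcal A(d,D)}\nu\big(K(x)^c\big)\le1-\beta \tag{2}$$
is safe for (1). It is the least conservative constraint whose safety follows from these moments and this independence alone.

For a class of polyhedra and a risk level $\alpha$, let $D^*$ be the least $D$ for which $\gamma(K^c)\le\alpha$ implies $\nu(K^c)\le2\alpha$ for every $K$ in the class and every $\nu\in\mathcal A(d,D)$. We prove the following bounds, up to absolute constants. The last two rows are for large $n$ and $m$.

| Setting | Lower bound on $D^*$ | Upper bound on $D^*$ |
|---|---|---|
| $d=n$, $\ e^{-n}\le\alpha\le1/4$ | $n^{3/2}\sqrt{\log(1/\alpha)}$ | $n^{3/2}\sqrt{\log(1/\alpha)}$ |
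| any $d$, $\ \alpha=0.01$ | $d\sqrt n$ | $d\sqrt n\log^3n$ |
| at most $m$ constraints and blocks, $d\le\frac{\log m}{\log\log m}$, $\ \alpha=0.01$ | $d\log m/\log\log m$ | $d\log m\,(\log\log m)^2$ |

Moment bounds of low order are studied in [5], [6], and convergence as the order grows in [7]. For $d=n$, the problem is dual to that of enclosing the indicator of a convex set between two polynomials [8]. An upper bound on their degree that is polynomial in $n$ is given in [9]. We know of no earlier superlinear lower bound. By contrast, ordinary $L^2$ approximation to a fixed accuracy needs only degree $O(\sqrt n)$ [10]. Polylogarithmic dependence on $m$ is known for specially constructed pseudorandom distributions [11].

Our upper bounds use Esseen's smoothing method with a band-limited kernel, as in [12], and boundary estimates in the manner of Ball and Nazarov [13], [14]. The saving comes from charging only the component of the smoothing noise along one normal to the boundary layer. The remaining components are compared with a small change of variance. Our lower bounds combine lattice Gaussians [15] with the cap counting used for polytopes with few vertices [16].

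Throughout, $G$ is a standard Gaussian vector, $\varphi$ is a standard Gaussian density, and $Q(z)=\mathbb P(G_1>z)$. Norms $\|\cdot\|_q$ refer to $\gamma$. The letters $c,C,n_0$ denote positive absolute constants. A polyhedron is written $K=\{y:\langle a_i,y\rangle\le b_i\text{ for all }i\}$ with distinct unit vectors $a_i$, and $K_s$ is obtained by adding $s$ to every $b_i$.

## II. Preliminaries

The first lemma collects known facts. The others supply the estimates and constructions used in Section III.

**Lemma 1:**

(i) If $f$ is $1$-Lipschitz and $u\ge0$, then $\mathbb P(f(G)>\mathbb Ef(G)+u)\le e^{-u^2/2}$. If $\mathbb P(|G|>r)=Q(z)$ and $\Delta\ge0$, then $\mathbb P(|G|>r+\Delta)\le Q(z+\Delta)$.

(ii) $\log\mathbb Ee^{\lambda(|G|^2-n)}\le2n\lambda^2$ for $|\lambda|\le1/4$.

(iii) Let $T_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,G)$ with $0<\rho\le1$. Then $\|T_\rho f\|_q\le\|f\|_2$ for $q=1+\rho^{-2}$. Also, $\|P\|_2\le3^D\|P\|_1$ for polynomials $P$ of degree at most $D$.

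(iv) Let $F$ be convex with $\gamma(F)>0$, and let $\mu=\mathbb E[G\mid G\in F]$. Then $\mathbb P(G+z\in F)\le\gamma(F)e^{\langle\mu,z\rangle}$ for all $z$, and $|\mu|^2\le2\log(1/\gamma(F))$.

**Proof:** For (i) and (ii) see [17], and for (iii) see [18]. In (iv), the function $z\mapsto\log\mathbb P(G+z\in F)$ is concave [19] and has gradient $\mu$ at zero. Jensen's inequality gives $|\mu|^2\le\log\mathbb E[e^{\langle\mu,G\rangle}\mid G\in F]\le|\mu|^2/2+\log(1/\gamma(F))$. ∎

**Lemma 2:** The function $\alpha(s)=\gamma(K_s^c)$ is absolutely continuous, and the following hold for almost every $s$.

(i) If $B\ge0$ and all $b_i+s\le B$, then $|\alpha'(s)|\le(1+B)\alpha(s)$.

(ii) Let $\Lambda\ge5$ and $S=\sqrt{\Lambda\max(n,\Lambda)}$. If all $b_i+s\ge-2\sqrt\Lambda-1$ and $\alpha(s)\ge e^{-\Lambda}$, then $|\alpha'(s)|\le6\sqrt S\,\alpha(s)$.

**Proof:** We may assume that $K_s$ has interior. Put $h_i=b_i+s$, and let $p_i$ be the Gaussian surface measure of the $i$th facet. The variable $\max_i(\langle a_i,G\rangle-b_i)$ has density $p=\sum_ip_i$ at $s$, so $|\alpha'(s)|=p$.

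The outward prisms over the facets are disjoint subsets of $K_s^c$. Their measures are $p_iQ(h_i)/\varphi(h_i)\ge p_i/(1+h_i^+)$. Hence
$$\sum_i\frac{p_i}{1+h_i^+}\le\alpha(s), \tag{3}$$
which gives (i).

For (ii), the divergence theorem gives $\sum_ip_ih_i=\int_{K_s^c}(|y|^2-n)\,d\gamma$. By Jensen's inequality and Lemma 1(ii) with $\lambda=\Lambda/(4S)$, this is at most $5S\alpha(s)$. Since $1+h_i^+\le2\sqrt\Lambda+2+h_i$, the Cauchy-Schwarz inequality and (3) yield
$$p^2\le\alpha(s)\big[(2\sqrt\Lambda+2)p+5S\alpha(s)\big].$$
Thus $p\le(2\sqrt\Lambda+2+\sqrt{5S})\,\alpha(s)\le6\sqrt S\,\alpha(s)$. ∎

**Lemma 3:** Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Put $M_r(y)=\mathbb Ee^{r\langle\theta,y\rangle}$ and $t=r^2|y|^2/(2d)$. For every unit vector $a$,
$$e^t\Big(1-\frac{t^2}d\Big)\le M_r\le e^t,\qquad M_r-1\le tM_r,\qquad \partial_a^2M_r\le\Big(\frac{r^2}d+\frac{r^4\langle a,y\rangle^2}{d^2}\Big)M_r .$$

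**Proof:** The moments of $\theta$ give $M_r=\Psi(t)=\sum_jc_jt^j/j!$, where $c_j=\prod_{0\le i<j}(1+2i/d)^{-1}$. The first claim follows from $1-j(j-1)/d\le c_j\le1$. The $c_j$ are nonincreasing, so $\Psi'\le\Psi$ and $\Psi''\le\Psi$. These inequalities give the other two claims. ∎

**Lemma 4:** Let $d,D\ge1$ and $k\ge0$ be integers, and put
$$r_0=8000(k+1)d/\sqrt D,\qquad\sigma^2=r_0^2/d .$$
There is a rotation-invariant random vector $Z\in\mathbb R^d$ whose density $\kappa$ has Fourier transform supported in the ball of radius $\sqrt D/10$, and which satisfies the following.

(i) $\mathbb E\big[|Z|^2;|Z|>2^jr_0\big]\le4^jr_0^2e^{-10\cdot2^jd}$ for $0\le j\le k$. In particular, $\mathbb P(|Z|>2^jr_0)\le e^{-10\cdot2^jd}$, and $\mathbb E\langle a,Z\rangle^2\le2\sigma^2$ for unit vectors $a$.

(ii) $\mathbb E\big[e^{\langle\mu,Z\rangle};|Z|\le2^kr_0\big]\le e^{2\sigma^2|\mu|^2}$ whenever $\sigma|\mu|\le1$.

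**Proof:** For an integer $l\ge d/2$, let $f_l(z)=l!\,(2/|z|)^lJ_l(|z|)$, where $J_l$ is the Bessel function. This is the characteristic function of the density proportional to $(1-|\zeta|^2)^{l-d/2}$ on the unit ball [20, Ch. IV]. Since $|J_l|\le1$,
$$|f_l(z)|\le\min\{1,(2l/|z|)^l\}.$$
Also $f_l(z)=\prod_i(1-|z|^2/x_i^2)$, where the positive zeros $x_i$ of $J_l$ exceed $l$ and satisfy $\sum_ix_i^{-2}=1/(4l+4)$ [21, Ch. XV]. Hence $f_l(z)\ge e^{-|z|^2/(2l)}$ for $|z|\le l/2$.

Put $l_j=2^{j+1}d$, and let $W$ have density proportional to $\prod_{j=0}^kf_{l_j}^2$. This product is at least $e^{-d}$ on the ball of radius $d$. For each $l=l_j$, the density of $|W|$ at $r$ is therefore at most $e^dd^{1-d}r^{d-1}(2l/r)^{2l}$. Integrating, and using $l\ge2d$, gives
$$\mathbb E\big[(|W|/200l)^2;|W|>200l\big]\le(200\,e\,l/d)^d\,100^{-2l}\le e^{-5l}.$$
The characteristic function of $W$ vanishes outside the ball of radius $2(k+1)$. Thus $Z=20(k+1)W/\sqrt D$ has the required Fourier support and satisfies (i).

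For (ii), condition on $|Z|=r$ and use Lemma 3. If $r\le r_0$, then $M_r(\mu)-1\le\sigma^2|\mu|^2$. If $2^jr_0<r\le2^{j+1}r_0$ with $j<k$, then $M_r(\mu)\le e^{r|\mu|}\le e^{2\cdot2^jd}$, so
$$M_r(\mu)-1\le2\cdot4^j\sigma^2|\mu|^2e^{2\cdot2^jd}.$$
By (i), these ranges together contribute at most $\sigma^2|\mu|^2$. The expectation in (ii) is therefore at most $1+2\sigma^2|\mu|^2$. ∎

**Lemma 5:** Let $D\ge2$ be even, and let $\nu$ have Gaussian moments up to degree $D$ on $\mathbb R^d$. Let $g(z)$ be $\kappa(z)$ or $\langle a,z\rangle^2\kappa(z)$, and let $\mathcal B$ be the ball of radius $\sqrt D$. Then
$$\operatorname{vol}(\mathcal B)\,\sup_y|g*\nu(y)-g*\gamma(y)|\le e^{-D}\int g .$$

**Proof:** By Taylor's formula, $|\hat\nu(\zeta)-\hat\gamma(\zeta)|\le2(e|\zeta|^2/D)^{D/2}$. This is at most $2e^{-1.8D}$ on the support of $\hat g$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Fourier inversion therefore bounds the left side by $2e^{-1.8D}(eD/10d)^d\int g$. Finally, $(eD/10d)^d\le e^{D/10}$. ∎

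**Lemma 6:** Let $D\ge d$ and $\omega=e^{-20D}$. There is a lattice $\mathcal L\subset\mathbb R^d$, with covolume $V\ge(2\pi d/(100eD))^{d/2}$, that has the following property. For every shift $u$, put
$$\pi_u=V\sum_{v\in\mathcal L+u}\varphi(v)\,\delta_v .$$
Then there is a function $0\le h_u\le2\omega$ such that $\nu_u=(\pi_u+h_u\gamma)/(1+\omega)$ is a probability measure with Gaussian moments up to degree $D$.

**Proof:** Put $\lambda=10\sqrt D$. By the Minkowski-Hlawka theorem [22], there is a lattice $\Gamma$ with no nonzero vector shorter than $\lambda$, whose covolume equals the volume of the ball of radius $\lambda$. For $d=1$ this is immediate. Let $\mathcal L$ be $2\pi$ times its dual. The bound on the volume of a ball gives the bound on $V$.

Let $P$ have degree at most $D$. Poisson summation gives
$$\int P\,d\pi_u=\sum_{\zeta\in\Gamma}e^{i\langle\zeta,u\rangle}\,\mathbb E\big[P(G)e^{-i\langle\zeta,G\rangle}\big].$$
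Expanding the exponential in Hermite polynomials bounds the modulus of each term by
$$\|P\|_2\Big(e^{-|\zeta|^2}\sum_{j\le D}\frac{|\zeta|^{2j}}{j!}\Big)^{1/2}\le(3\sqrt2)^De^{-|\zeta|^2/4}\|P\|_1 .$$
A packing argument shows that at most $(2j+3)^d\le5^{jd}$ points of $\Gamma$ satisfy $j\lambda\le|\zeta|<(j+1)\lambda$, for $j\ge1$. Summing over $j$ gives
$$\Big|\int P\,d(\pi_u-\gamma)\Big|\le\omega\|P\|_1 .$$
By the Hahn-Banach theorem, there is a function $h$ with $|h|\le\omega$ and $\int P\,d\pi_u=\int P(1+h)\,d\gamma$ for all such $P$. Take $h_u=\omega-h$. ∎

## III. Main results

We first treat the case without independence.

**Theorem 1:** Let $K\subset\mathbb R^n$ be closed and convex, with risk $\alpha>0$. Let $0<\delta\le1/2$ and $\Lambda=\log(100/(\delta\alpha))$. If
$$D\ge C\delta^{-3}(n+\Lambda)^{3/2}\Lambda^{1/2},$$
then every $\nu\in\mathcal A(n,D)$ satisfies $(1-\delta)\alpha\le\nu(K^c)\le(1+\delta)\alpha$.

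**Proof:** A closed convex set is a decreasing intersection of polyhedra, so after enlarging $C$ it suffices to treat polyhedra. By appending independent Gaussian coordinates we may assume $n\ge\Lambda$. We may also assume that $D$ is even. Put
$$\eta=e^{-\Lambda}=\frac{\delta\alpha}{100},\quad S=\sqrt{n\Lambda},\quad B=2\sqrt\Lambda,\quad\tau=\frac{\delta}{100\sqrt S},\quad\varepsilon=\frac{\delta}{1000S}.$$
If some $b_i<-B$, Markov's inequality of order $2\lceil\Lambda\rceil$ gives $\nu(K),\gamma(K)\le\eta$, and the claim follows. So assume all $b_i\ge-B$. By Lemma 2(ii),
$$\alpha(-\tau)\le e^{0.06\delta}\alpha,\qquad\alpha(\tau)\ge e^{-0.06\delta}\alpha . \tag{4}$$

Take $Z$ from Lemma 4 with $d=n$ and $k=0$. For $C$ large, $\sigma^2S\le10^{-6}\delta^3$, and therefore
$$\sigma^2\le\frac{\delta\tau^2}{100},\qquad\sigma^4\le\frac{\delta\varepsilon^2}{100},\qquad r_0^2\le\sqrt n . \tag{5}$$
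Let $X\sim\nu$. Take $Z$ independent of $X$ and $G$, and put $Y=X+Z$.

*The law of $Y$.* Let $\Omega=\{y:\big||y|^2-n\big|\le8S\}$. By Lemma 1(ii), each of the two tails outside $\Omega$ has Gaussian measure at most $\eta$.

Given $|Z|=r\le r_0$, the density of $G+Z$ with respect to $\gamma$ is $e^{-r^2/2}M_r(y)$. By Lemma 3, on $\Omega$ this lies between $e^{-4\sigma^2S}(1-21\sigma^4n)$ and $e^{4\sigma^2S}$, hence within $\delta/100$ of one. It is at most one where $|y|^2\le n$. Under the same conditioning, Lemma 1(i) gives
$$|G+Z|\le\sqrt{n+r_0^2}+\sqrt{2\Lambda}\le\sqrt{n+8S}$$
except with probability $\eta$.

Now $\mathbb P(|Z|>r_0)\le\eta$, and $\Omega$ lies in the ball of radius $\sqrt D$. Lemma 5 therefore gives, for every Borel set $E\subset\Omega$,
$$|\mathbb P(Y\in E)-\gamma(E)|\le\frac{\delta}{100}\gamma(E)+2\eta,\qquad\mathbb P(Y\notin\Omega)\le4\eta . \tag{6}$$

*Upper bound.* Suppose that $X$ violates constraint $i$. By (5) and Chebyshev's inequality, $\langle a_i,Z\rangle\ge-\tau$ with conditional probability at least $1-\delta/50$. In that case $Y\notin K_{-\tau}$. By (4) and (6),
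$$(1-\delta/50)\,\nu(K^c)\le(1+\delta/100)e^{0.06\delta}\alpha+6\eta .$$
Hence $\nu(K^c)\le(1+\delta)\alpha$.

*Lower bound.* Let $E=\Omega\cap(1+\varepsilon)K_\tau^c$. At points $y\in\Omega$, dilation by $1+\varepsilon$ multiplies Gaussian measure by
$$(1+\varepsilon)^ne^{-(\varepsilon+\varepsilon^2/2)|y|^2}\ge e^{-9\varepsilon S}.$$
Together with (4), this gives
$$\gamma(E)\ge e^{-0.01\delta}\big(\alpha(\tau)-2\eta\big)-2\eta\ge(1-0.11\delta)\alpha . \tag{7}$$

For $y\in E$, take the first $i$ with $t:=\langle a_i,y\rangle>(1+\varepsilon)(b_i+\tau)$, and write $a(y)=a_i$. We claim that
$$t-b_i\ge h(y):=(\tau+\varepsilon|t|)/2 .$$
If $t\ge0$, then $t-b_i\ge\tau+\varepsilon t/2$. If $t<0$, then $|t|\le2B$ and $t-b_i\ge\tau-\varepsilon B$, and the claim follows from $\varepsilon B\le\tau/5$.

Thus $X\in K$ and $Y\in E$ force $\langle a(Y),Z\rangle\ge h(Y)$. With $g_a(z)=\langle a,z\rangle^2\kappa(z)$, we obtain
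$$\mathbb P(X\in K,\ Y\in E)\le\int_E\frac{g_{a(y)}*\nu(y)}{h(y)^2}\,dy .$$
By Lemma 5, replacing $\nu$ by $\gamma$ changes this integral by at most $8\sigma^2\tau^{-2}e^{-D}\le\eta$. In the Gaussian integral, the event $|Z|>r_0$ contributes at most $4\tau^{-2}r_0^2e^{-10n}\le\eta$.

Given $|Z|=r\le r_0$ and $G+Z=y$, the mean of $\langle a,Z\rangle^2$ is $\partial_a^2M_r(y)/M_r(y)$. For $a=a(y)$, Lemma 3 and (5) bound it by $\sigma^2+\sigma^4t^2\le\delta h(y)^2/25$. Consequently
$$\mathbb P(X\in K,\ Y\in E)\le0.05\,\delta\,\gamma(E)+2\eta .$$
Subtracting this from $\mathbb P(Y\in E)$ and using (6) and (7) gives
$$\nu(K^c)\ge(1-0.06\delta)\gamma(E)-4\eta\ge(1-\delta)\alpha .\qquad∎$$

With independent blocks, the smoothing can be done in dimension $d$.

**Theorem 2:** Let $K$ be a polyhedron with $\gamma(K^c)\le\alpha$, where $0<\alpha\le1/2$, and let $0<\delta\le1/2$. Every $\nu\in\mathcal A(d,D)$ satisfies $\nu(K^c)\le(1+\delta)\alpha$ under either of the following conditions.

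(i) $K$ has at most $m$ constraints, and $D\ge C\delta^{-3}d\,\Lambda\log^2\Lambda$ with $\Lambda=\log\frac{100(m+N)}{\delta\alpha}$.

(ii) $D\ge C\delta^{-3}d\sqrt n\,\Lambda^2\log^2\Lambda$ with $\Lambda=\log\frac{100N}{\delta\alpha}$.

**Proof:** The case $K=\mathbb R^n$ is trivial. Otherwise, tighten the constraints until the risk equals $\alpha$. Then all $b_i\ge0$. Assume that $D$ is even, and put $\eta=e^{-\Lambda}$ and $k=\lceil\log_2\Lambda\rceil$.

Let $Z=(Z_1,\dots,Z_N)$ have independent blocks from Lemma 4, independent of $X\sim\nu$ and of $G$. In both cases $\sigma^2\Lambda\le1$ and $D\ge25d\Lambda$. Each block therefore satisfies
$$|G_t+Z_t|\le\sqrt d+\sqrt{2\Lambda}+2^kr_0\le\sqrt D$$
except with probability $2\eta$. By Lemma 5, the laws of $X_t+Z_t$ and $G_t+Z_t$ differ by at most $3\eta$ in total variation.

Let $\mathcal E$ be the event that all $|Z_t|\le2^kr_0$. It fails with probability at most $N\eta$. For any $\tau>0$ with $\sigma^2\le\delta\tau^2/100$, the upper-bound argument of Theorem 1 gives
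$$(1-\delta/50)\,\nu(K^c)\le\mathbb P(G+Z\notin K_{-\tau},\ \mathcal E)+4N\eta . \tag{8}$$
By Lemma 4(ii) and independence,
$$\mathbb E[e^{\langle\mu,Z\rangle};\mathcal E]\le e^{2\sigma^2|\mu|^2}\quad\text{if }\sigma|\mu_t|\le1\text{ for every block }t. \tag{9}$$

*Case (i).* Put $B=\sqrt{2\Lambda}$ and replace each $b_i$ by $\min(b_i,B)$. This shrinks $K$ and adds at most $m\eta$ to its risk. Take $\tau=\delta/(100(1+B))$. For $C$ large, $\sigma^2\le\delta\tau^2/100$, so (8) applies to the new polyhedron. Lemma 2(i) gives $\alpha(-\tau)\le e^{\delta/100}(\alpha+m\eta)$.

Partition $K_{-\tau}^c$ into at most $m$ convex sets according to the first violated constraint. Enlarge each nonempty set of measure below $\eta$ to a convex neighborhood of measure $\eta$. By Lemma 1(iv), each resulting set $F$ has a Gaussian barycenter of norm at most $\sqrt{2\Lambda}$. The same lemma and (9) then give $\mathbb P(G+Z\in F,\ \mathcal E)\le e^{4\sigma^2\Lambda}\gamma(F)$.

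The probability in (8) is thus at most $e^{\delta/100}(\alpha(-\tau)+m\eta)$. Since $(m+N)\eta=\delta\alpha/100$, the claim follows.

*Case (ii).* Take $S$ as in Lemma 2(ii), so that $S\le\Lambda\sqrt n$, and put $\tau=\delta/(100\sqrt S)$. Then $\alpha(-\tau)\le e^{0.06\delta}\alpha$. For $C$ large, $\sigma^2\le10^{-6}\delta^3/(\Lambda^2\sqrt n)$, so (8) applies.

On $\mathcal E$, the vector $G+Z$ has density $L(y)=\mathbb E[e^{\langle y,Z\rangle-|Z|^2/2};\mathcal E]$ with respect to $\gamma$. Put $q=100\Lambda/\delta=1+\rho^{-2}$. Then $L=T_\rho\tilde L$, where $\tilde L$ is the same expression with $Z/\rho$ in the exponent. Let $(Z',\mathcal E')$ be an independent copy of $(Z,\mathcal E)$. On $\mathcal E'$ we have $|Z'_t|\le2\Lambda\sigma\sqrt d$, so (9) applies to $\mu=(q-1)Z'$. By Lemma 1(iii),
$$\|L\|_q^2\le\|\tilde L\|_2^2=\mathbb E\big[e^{(q-1)\langle Z,Z'\rangle};\mathcal E\cap\mathcal E'\big]\le e^{8\sigma^4q^2\Lambda^2n}\le e^{\delta/50}.$$
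By Hölder's inequality and $\alpha(-\tau)\ge e^{-\Lambda}$, the probability in (8) is at most
$$\|L\|_q\,\alpha(-\tau)^{1-1/q}\le e^{\delta/50}\alpha(-\tau).$$
Since $N\eta=\delta\alpha/100$, the claim follows. ∎

The next theorem shows that moments of order $D$ leave the normal quantile of the risk uncertain by at least a constant times $d\sqrt n/D$.

**Theorem 3:** Let $n\ge n_0$, $\max(d,\log n)\le D\le n^2$ and $z\ge-3$. Put $\Delta=c\,d\sqrt n/D$.

(i) There are $\nu\in\mathcal A(d,D)$ and a polyhedron $K$, with at most $(CD/d)^{n/2}$ constraints, such that
$$\gamma(K^c)\le Q(z+\Delta)+e^{-2n},\qquad\nu(K^c)\ge0.999\,Q(z)-e^{-2n}.$$

(ii) If $d=n$, there are also $\nu'\in\mathcal A(n,D)$ and a polytope $K'$ such that
$$\nu'(K'^c)\le Q(z+\Delta)+e^{-2n},\qquad\gamma(K'^c)\ge Q(z)-e^{-2n}.$$

**Proof:** For shifts $u=(u_1,\dots,u_N)$, let $\pi_u$ and $\nu_u$ now denote the products of the measures in Lemma 6. Then $\nu_u\in\mathcal A(d,D)$. Since $D\ge\log n$, we have $(1+\omega)^N\le1.001$, and so $\nu_u\ge0.999\,\pi_u$. The average of $\pi_u$ over independent uniform shifts in a fundamental domain is exactly $\gamma$.

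Each atom of $\pi_u$ with norm at most $4\sqrt n$ has mass at least $(d/(100eD))^{n/2}e^{-8n}$. For every $u$, there are therefore at most $(CD/d)^{n/2}$ such atoms.

Choose $r$ with $\mathbb P(|G|>r)=Q(z)$, and put $r'=r+\Delta$. For $n$ large, $r\ge\sqrt n/2$, so $1-(r/r')^2\le4cd/D$. By Lemma 1(i),
$$\mathbb P(|G|>r')\le Q(z+\Delta),\qquad\mathbb P(|G|>4\sqrt n)\le e^{-4n}.$$

Let $H$ be the set of $y\ne0$ whose angle with some nonzero atom of norm at most $4\sqrt n$ has cosine at least $r/r'$. A spherical cap of angular radius $\vartheta\le\pi/2$ has normalized measure at most $\sin^{n-1}\vartheta$. Taking $c$ small, we get
$$\gamma(H)\le\Big(\frac{CD}d\Big)^{n/2}\Big(\frac{4cd}D\Big)^{(n-1)/2}\le n\,C^{n/2}(4c)^{n/4}\le e^{-2n}. \tag{10}$$

For (i), choose $u$ so that $\pi_u$ gives the shell $r<|v|\le4\sqrt n$ at least its Gaussian measure. For each atom $v$ in this shell, impose the constraint $\langle y,v/|v|\rangle\le r$. Each such atom violates its own constraint, which gives the bound on $\nu_u(K^c)$. A point outside $K$ with norm at most $r'$ lies in $H$. So (10) gives the bound on $\gamma(K^c)$.

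For (ii), put $r''=\min(r',4\sqrt n)$. Choose $u$ so that $\pi_u$ gives $\{|v|>r''\}$ at most its Gaussian measure. Let $K'$ be the convex hull of the origin and the atoms of norm at most $r''$. Then
$$\nu_u(K'^c)\le Q(z+\Delta)+e^{-4n}+2\omega\le Q(z+\Delta)+e^{-2n}.$$
If $y\in K'$ and $|y|>r$, one of these atoms satisfies $\langle y,v\rangle\ge|y|^2$, and so $y\in H$. Now apply (10). ∎

**Corollary 1:** The bounds in the table of Section I hold. In its last two rows, at every order up to the lower bound, some polyhedron of the class has Gaussian risk at most $0.01$ and has risk at least $0.99$ under some $\nu\in\mathcal A(d,D)$.

**Proof:** The upper bounds follow with $\delta=1/2$ from Theorems 1, 2(ii) and 2(i), respectively. For the first, tighten $K$ until its risk equals $\alpha$. The lower bounds use Theorem 3(i) and the fact that $\mathcal A(d,D)$ shrinks as $D$ grows.

*First row.* Put $\ell=\log(1/\alpha)$ and choose $z$ with $Q(z)=3\alpha$. The hazard rate $\varphi/Q$ is increasing, and at $z$ it is at least a constant times $\sqrt\ell$. Take $D=\lfloor c_1n^{3/2}\sqrt\ell\rfloor$ with $c_1$ small. Then $Q(z+\Delta)\le\alpha/2$. For large $n$, Theorem 3 gives $\gamma(K^c)\le\alpha$ and $\nu(K^c)>2\alpha$. For bounded $n$, it is enough that $D^*\ge1$.

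*Second row.* Take $z=-3$ and $D=\lfloor cd\sqrt n/6\rfloor$, so that $\Delta\ge6$.

*Third row.* Let $n$ be the largest multiple of $d$ not exceeding $\log m/\log\log m$. Take $z=\sqrt n$ and $D=\lfloor cdn/10\rfloor$, and put $p=Q(z)\ge e^{-n}$. Then $Q(z+\Delta)\le e^{-z\Delta}p\le e^{-10}p$.

Form the Cartesian product of $\lceil10/p\rceil$ copies of $K$, with independent copies of $\nu$. Its Gaussian risk is at most $11(e^{-10}+e^{-n})\le0.01$. Each copy has $\nu$-risk at least $p/2$, so the product has probability at most $e^{-5}<0.01$ under the product law. The numbers of constraints and of blocks are at most $11e^n(Cn)^{n/2}$. For large $m$ this is at most $n^n\le m$. ∎

The three rows have a common form. Moments of order $D$ cannot distinguish a Gaussian block from a lattice, and a polyhedron fitted to that lattice experiences a relative change of scale of about $d/D$. This change is multiplied by the sensitivity of the log-risk to scale. That sensitivity can reach $\sqrt{n\log(1/\alpha)}$ in dimension $n$, and about $\log m$ with $m$ constraints.

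## IV. Safe approximation using Chebyshev-Markov inequalities

A Chebyshev-Markov inequality of order $D$ bounds the risk by $\mathbb EU(G)$, where $U\ge1_{K^c}$ is a polynomial of degree at most $D$. Boole's inequality combined with a separate polynomial bound for each constraint is the special case in which $U$ is a sum of univariate polynomials.

The Gaussian moments lie in the interior of the moment cone. Isii's duality theorem [23] therefore gives
$$\inf_U\mathbb EU(G)=\sup_{\nu\in\mathcal A(n,D)}\nu(K^c).$$
So the first row of the table describes the best possible inequalities of this type. Its lower bound also applies to every sum-of-squares restriction of them.

The same duality holds for minorants. Theorem 1 gives additive error $O(\delta)$ for every closed convex set at order $O_\delta(n^{3/2})$; a set of risk below $\delta$ is first shrunk to one of risk $\delta$. Combining this with the second row at $d=n$ gives the following statement. For fixed $\epsilon\in(0,1/2)$, the least degree at which every closed convex $K\subset\mathbb R^n$ admits polynomials $P_-\le1_K\le P_+$ with $\mathbb E(P_+-P_-)(G)\le\epsilon$ is $\Theta(n^{3/2})$.

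There is also a consequence for deterministic scenarios. A positive Gaussian cubature rule of degree $D$ is an element of $\mathcal A(n,D)$. Let $D$ be as in Theorem 1 with $\alpha=1-\beta$. Then requiring the violated nodes to have total weight below $(1-\delta)(1-\beta)$ is a safe approximation to (1).

A smaller order does not suffice for all rules. In Theorem 3(ii), take $z=-3$, and use Carathéodory's theorem to replace the continuous part of $\nu'$ by finitely many atoms with the same moments. For large $n$, this gives a positive rule of degree $\lfloor cn^{3/2}/6\rfloor$ that reports risk at most $0.01$ for a polytope whose true risk is at least $0.99$.

## V. Application to constrained control of linear Gaussian-Markov models

Take the model
$$x_{t+1}=A_xx_t+B_uu_t+B_ww_t,\qquad y_t=C_yx_t\in\mathbb R^{n_y},$$
with known $x_0$, open-loop inputs, and independent $w_t\sim\mathcal N(0,I_d)$. The constraint is
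$$\mathbb P(y_t\le y_{\max}\text{ for }t=1,\dots,N)\ge\beta,\qquad\tfrac12\le\beta<1 .$$
It has the form (1), with $N$ blocks and $Nn_y$ constraints.

*Example 1 (sufficiency):* Let $0<\delta\le1/2$, $\alpha=(1-\beta)/(1+\delta)$ and $\Lambda=\log(100N(n_y+1)/(\delta\alpha))$. By Theorem 2(i), at order $C\delta^{-3}d\Lambda\log^2\Lambda$ the approximation (2) accepts every input sequence whose true risk is at most $\alpha$. Its optimal cost therefore lies between the true optimal costs at confidence levels $\beta$ and $1-\alpha$.

This order does not depend on the state dimension, the stability of $A_x$, or the correlations between the constraints. The two examples in [1] have $d=1$ and $d=2$.

*Example 2 (necessity):* Let $d$ be large and $100\le N\le e^d$. Consider $x_{t+1}=u_t+w_t$ with cost $\sum_t|u_t|^2$. Apply Theorem 3(i) in dimension $d$, with $Q(z)=10/N$ and
$$D=\big\lfloor c_2\,d^{3/2}\sqrt{\log N}\big\rfloor .$$
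Here $z$ is at least a constant times $\sqrt{\log N}$, so we can choose $c_2$ small enough that $z\Delta\ge10$. Let $C_y$ and $y_{\max}$ describe the resulting polyhedron.

The input $u=0$ has Gaussian risk at most $10e^{-10}+e^{-d}\le0.01$, so it is optimal at $\beta=0.99$. Under independent disturbances with the common law $\nu$, it satisfies the constraints with probability at most $(1-5/N)^N<0.01$. Hence every safe approximation that relies only on independent, identically distributed disturbances and their moments up to order $D$ rejects this input, even at $\beta=1/2$.

## VI. Discussions

The results have three limits.

1) They concern the information that an approximation needs, and they do not give a polynomial-time algorithm. For $d=n$, a polynomial of the required degree has $n^{\Theta(n)}$ coefficients. The absolute constants are also large, and we have not tried to reduce them.

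2) The lower bounds apply to approximations that are valid throughout $\mathcal A(d,D)$. Methods that use exact Gaussian quantiles, including that of [1], use further information and are not covered. The lower bounds are also worst-case statements, so a particular constraint may need far fewer moments.

3) Only the first row of the table is tight up to a constant. The other two have logarithmic gaps. We have not determined the dependence on $m$ when $d>\log m/\log\log m$, or the dependence on $\alpha$ when $\alpha<e^{-n}$.

## VII. Conclusions

For risks between $e^{-n}$ and $1/4$, joint moments of order $\Theta(n^{3/2}\sqrt{\log(1/\alpha)})$ are necessary and sufficient to bound the Gaussian risk of every polyhedron within a factor of two. At risk $0.01$, independence of blocks of dimension $d$ lowers this order to $d\sqrt n$, up to logarithmic factors. Measured in moments, the full independence used in [1] is therefore worth a factor of about $n$.
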